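# A Square-Root Law for the Age of Secret-Shared $k$-out-of-$n$ Systems with Short Gossip Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source splits each status update into $n$ keys by perfect threshold secret sharing, using fresh randomness for every update. Decoding takes $k+1$ keys, and nodes gossip only about their own keys. Bayram, Bastopcu, Belabbas and Başar computed the version age of a memory scheme, whose messages grow with the network, and of a memoryless scheme, whose age is exponential in $k$. We determine the least age in excess of the memory scheme when the mean message length is a fixed multiple $m$ of the update length.

Consider a fully connected network with update rate $\lambda_s$ and gossip rate $\lambda_e$, and let $k\to\infty$ with $k=o(n)$. If any $k$ keys of a version are independent, as in every sharing with keys of minimum size, the least excess is $(1+o(1))(\lambda_s/\lambda_e)\sqrt{2k/m}$. If keys may be correlated and edge activation times are known in advance, the least excess at a given node is asymptotically two thirds of this. Both lower bounds allow nonlinear coding across versions and knowledge of all future timing. Both results extend to heterogeneous networks with comparable edge rates, provided the ratio of $k$ to the in-degree stays bounded away from one.

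## I. Introduction

In a gossip network protected by threshold secret sharing [3], no single contact delivers an update. A node must hear from $k$ different neighbors about the same version, and newer versions appear while it waits. Each sender must therefore decide how to divide its messages among the versions in transit.

Bayram et al. [1] introduced this problem and measured freshness by the version age [5], a variant of the age of information [4]. They analyzed two schemes, which they later extended to networks where only some nodes receive keys [2]. Let $\rho=\lambda_s/\lambda_e$ and consider a large fully connected network. The *memory scheme* sends every key over every edge. Its age is about $\rho k$, but its mean message contains $(n-1)\rho$ keys. The *memoryless scheme* sends only the current key, and its age is at least $(1+\rho)^k-1$. Neither paper bounds what other schemes can achieve with short messages.

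For a single secret, the cost of communication is known. Wang and Wong [6], Huang et al. [7], and Bitar and El Rouayheb [8] showed that a user who contacts $k+d$ parties needs exactly a $1/d$ fraction of a key per party. Such codes have been used to reduce the latency of secure computation [9]. Several secrets with different thresholds, encoded at the same time, are treated in [10]. File slicing and network coding have been studied for timely gossip without secrecy [11].

These results do not settle the problem for a stream of secrets. A sender may skip versions or mix keys of different versions, so one transmitted symbol can contribute to several updates. We show that the gain from such mixing depends on the joint law of the keys. Our contributions are as follows. They hold as $k\to\infty$, for a fixed mean message length and under the rate conditions (3) below.

- When any $k$ keys of a version are independent, we prove that short messages increase the age by a term of order $\sqrt k$, and we find its exact constant. A causal scheme built from the codes of [6]–[8] attains it.
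- For arbitrary perfect threshold sharing, we prove a lower bound with two thirds of that constant. We attain it at a given node by coding across versions, using advance knowledge of the activation times.
- On a fully connected network with $n/k^{3/2}\to\infty$, the storage and message length of the memoryless scheme suffice for age $\rho\big(k+(1+o(1))\sqrt{2k}\big)$. Both terms are optimal for keys of minimum size.

## II. System Model and Metric

We use the timing model of [1]. The source generates versions $\ell=1,2,\dots$ at the points $\tau_\ell$ of a Poisson process $N_0(t)$ of rate $\lambda_s$. Fix a receiver $j$ with $n_j$ in-neighbors among the receivers. The edge from neighbor $i$ is activated by a Poisson process of rate $\lambda_{ij}$, and at these times we say that $i$ is *heard*. All processes are independent, and $\lambda_e:=\sum_i\lambda_{ij}$. The *scalable homogeneous network* (SHN) is the complete graph with $\lambda_{ij}=\lambda_e/(n-1)$.

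The update $W_\ell$ is uniform on a finite set $\mathcal W$, which the designer may choose. Lengths and entropies are measured in units of $\log|\mathcal W|$, and version stamps are free. At time $\tau_\ell$ the source creates finite-valued keys $K_\ell=(K_{\ell,i})_{i=1}^n$ and gives $K_{\ell,i}$ to node $i$. The sharing is *perfect*: any $k+1$ keys determine $W_\ell$, and any $k$ keys are jointly independent of $W_\ell$.

The *schedule* consists of all update times, all activation times, and any randomness used to select the rules below. A *policy* specifies two things, both of which may depend on the entire schedule.

1. For each version, it chooses a perfect sharing. Given the schedule, the updates are uniform and the pairs $(W_\ell,K_\ell)$ are independent across versions.
2. For each activation of an edge $i\to j$, it chooses a finite message alphabet and a map into it from the keys that $i$ has so far received from the source.

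Thus, as in [1], nodes do not relay what they hear. The length of a message is the logarithm of its alphabet size. Let $R(T)$ be the total length received by $j$ from its neighbors up to time $T$. A policy has *budget* $m$ if
$$\limsup_{T\to\infty}\mathbb E[R(T)]/T\le m\lambda_e. \tag{1}$$

Version $\ell$ is *decodable* at time $t$ if, given the schedule, $W_\ell$ is a function of the keys and messages that $j$ has received by time $t$. Let $N_j^k(t)$ be the latest decodable version, or $0$ if there is none, and let $A_j^k(t)=N_0(t)-N_j^k(t)$. The *age* of the policy is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TA_j^k(t)\,dt. \tag{2}$$

A policy has *independent keys* if, given the schedule, any $k$ keys of one version are mutually independent. This holds whenever keys have the minimum length $1$, as in Shamir's scheme. Indeed, for $|S|=k$ and $i\notin S$,
$$1=I(W_\ell;K_{\ell,i}\mid K_{\ell,S})\le H(K_{\ell,i}\mid K_{\ell,S})\le H(K_{\ell,i})\le1,$$
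so $K_{\ell,i}$ is independent of $K_{\ell,S}$.

Let $\Delta_j^{\rm ind}(m)$ be the infimum of (2) over policies with budget $m$ and independent keys. Let $\Delta_j^{\rm cor}(m)$ be the infimum over all policies with budget $m$.

Throughout, $k\to\infty$ while $\lambda_s,\lambda_e,m>0$ and $c>1$ are fixed, and
$$k\le\Big(1-\frac1c\Big)n_j,\qquad \frac{\lambda_e}{c\,n_j}\le\lambda_{ij}\le\frac{c\,\lambda_e}{n_j}\quad\text{for every neighbor }i. \tag{3}$$
Error terms are uniform over networks satisfying (3), and $k$ is always assumed large enough.

## III. Age Analysis

Let $D(y,z)$ be the number of distinct neighbors heard in $(y,z]$, with $D(y,z)=0$ for $z\le y$. Put
$$\sigma(y)=\min\{z:D(y,z)=k\},\qquad \sigma_\ell=\sigma(\tau_\ell),\qquad g_\ell(z)=\big(D(\tau_\ell,z)-k+1\big)^+.$$
The variable $\sigma(y)-y$ has the law of $\mathcal X_{(k:n_j)}$, the $k$th order statistic of independent exponential variables with rates $\lambda_{ij}$. The memory scheme decodes version $\ell$ at $\sigma_\ell$, and its age is $\Delta_j^k=\lambda_s\mathbb E[\mathcal X_{(k:n_j)}]$ [1, Thm. 1].

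For a general policy, let $x_\ell\le\infty$ be the first time at which some version $v\ge\ell$ is decodable. The sequence $x_\ell$ is nondecreasing, and secrecy gives $x_\ell\ge\sigma_\ell$. Moreover,
$$\int_0^TA_j^k(t)\,dt=\sum_{\tau_\ell\le T}\big(\min(x_\ell,T)-\tau_\ell\big). \tag{4}$$

Let $F(t)=\mathbb E[D(0,t)]=\sum_i(1-e^{-\lambda_{ij}t})$. Define $t_*$, $\Lambda$ and $\theta$ by
$$F(t_*)=k,\qquad \Lambda=F'(t_*),\qquad \theta=\sqrt{\frac{2k}{m\lambda_e\Lambda}}. \tag{5}$$
Here $\Lambda$ is the typical rate at which new neighbors are heard once $k$ have been heard. By (3), we have $\lambda_e/c^2\le\Lambda\le\lambda_e$ and $|F''|=O(1/k)$. Since $F$ is concave, $t_*=\Theta(k)$. Also $\theta=\Theta(\sqrt k)$. We use two further scales, $\eta=k^{1/3}$ and $\kappa=k^{3/5}$, so that $\eta\ll\theta\ll\kappa\ll t_*$.

### A. Independent Keys

**Theorem 1.** *Under (3),*
$$\Delta_j^{\rm ind}(m)=\Delta_j^k+(1+o(1))\,\lambda_s\theta.$$
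*The upper bound is attained with keys of length $1$ by a policy in which each sender uses only a common clock and its own past.*

We prove five lemmas first. Lemmas 1–3 concern timing and apply to all policies. Lemma 4 limits coding across versions, and Lemma 5 supplies the constant.

**Lemma 1.** *Let $E_y$ be the event that $|\sigma(y)-y-t_*|\le\kappa$ and*
$$|D(y+s,\sigma(y)+t)-k-\Lambda(t-s)|\le\eta\quad\text{for all }s,t\in[0,\kappa]. \tag{6}$$
*Then $\Pr(E_y^c)=O(k^{-2})$, and $E_y$ depends only on the activations in $(y,y+t_*+2\kappa]$.*

**Proof:** The second claim follows from the definition. For the first, take $y=0$ and set
$$G(s,t)=D(s,t_*+t)-D(0,t_*)-\Lambda(t-s),\qquad 0\le s\le3\kappa,\quad |t|\le3\kappa.$$
The difference of the two counts is a sum of independent variables in $\{-1,0,1\}$, one for each edge. Each vanishes unless its edge is activated in a fixed set of length $O(\kappa)$. Hence $G(s,t)$ has variance $O(\kappa)$. Its mean is $O(\kappa^2/k)=o(\eta)$ by Taylor's theorem.

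Bernstein's inequality and a union bound give $|G|\le\eta/3$ at all integer points, except with probability $e^{-\Omega(k^{1/15})}$. Monotonicity of $D$ then gives $|G|\le\eta/2$ for all real $s\in[0,\kappa]$ and $|t|\le2\kappa$.

Likewise, $|D(0,t_*)-k|\le\Lambda\kappa/2$ except with probability $e^{-\Omega(k^{1/5})}$. On these events $D(0,t_*-\kappa)<k<D(0,t_*+\kappa)$, so $t_0:=\sigma(0)-t_*$ satisfies $|t_0|\le\kappa$. The expression in (6) equals $|G(s,t_0+t)-G(0,t_0)|\le\eta$. ∎

Call version $a$ *good* if $E_{\tau_a}$ holds and $N_0(\tau_a+s)-a\le\lambda_ss+\eta$ for all $s\in[0,\kappa]$. This event is independent of $\tau_a$. It has probability $1-o(1)$, by Lemma 1 and Doob's maximal inequality.

Fix a horizon $T$ and a number $b\in[\theta,2\theta]$. We credit each decoding with the time it saves relative to the deadlines $\sigma_a+b$. If $x_v<x_{v+1}$, let
$$w_v=\sum_a(\sigma_a+b-x_v)^+,$$
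where the sum is over good $a$ with $x_a=x_v$ and $\tau_a\le T-2t_*$. Otherwise let $w_v=0$. Every such $a$ has $\sigma_a+b\le T$. Therefore, if $w_v>0$, then version $v$ is decodable at $x_v\le T$. Put $\delta=(2\eta+1)(1/\Lambda+1/\lambda_s)=O(\eta)$.

**Lemma 2.**

*(i) Suppose that a policy with budget $m$ satisfies $\sum_vw_v\le\gamma R(T)$ almost surely for every $T$, where $\gamma$ is a constant. Then its age is at least $\Delta_j^k+(1-o(1))\lambda_sb-\gamma m\lambda_e$.*

*(ii) Suppose that $v\le\ell$, $w_v>0$ and $\xi:=x_v-\sigma_\ell\ge0$. Let $v'$ be $-\infty$ or a version with $x_{v'}<x_v$. Then*
$$g_\ell(x_v)\le\Lambda(\xi+\delta),\qquad w_v\le\lambda_s\int_{(\ell-v)/\lambda_s}^{(\ell-v')/\lambda_s}(b+\delta-\xi-y)^+\,dy.$$

**Proof:** (i) Every good $a$ with $\tau_a\le T-2t_*$ satisfies
$$\min(x_a,T)\ge\sigma_a+b-(\sigma_a+b-x_a)^+.$$
The expected number of these versions is $(1-o(1))\lambda_s(T-2t_*)$. For all other versions, use $x_a\ge\sigma_a$. Substitute into (4), take expectations, divide by $T$, and let $T\to\infty$.

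(ii) Let $a$ contribute a positive term to $w_v$. Then $v'<a\le v$ and $\sigma_a\le\sigma_\ell\le x_v\le\sigma_a+2\theta$. Put $s=\tau_\ell-\tau_a$. If $s>\kappa$, then (6) gives
$$D(\tau_\ell,x_v)\le D(\tau_a+\kappa,x_v)\le k+\Lambda(2\theta-\kappa)+\eta<k,$$
which contradicts $x_v\ge\sigma_\ell$. Thus $s\le\kappa$.

Applying (6) with $t=\sigma_\ell-\sigma_a$ gives $|\sigma_\ell-\sigma_a-s|\le\eta/\Lambda$. Applying it with $t=x_v-\sigma_a$ then gives $g_\ell(x_v)\le\Lambda\xi+2\eta+1\le\Lambda(\xi+\delta)$.

Since $a$ is good, $\ell-a+1\le\lambda_ss+\eta+1\le\lambda_s(\sigma_\ell-\sigma_a+\delta)$. Its term in $w_v$ is therefore at most
$$b+\delta-\xi-\frac{\ell-a+1}{\lambda_s}\le\lambda_s\int_{(\ell-a)/\lambda_s}^{(\ell-a+1)/\lambda_s}(b+\delta-\xi-y)^+\,dy.$$
Summing over $a$ proves the claim. ∎

**Lemma 3.** *Let $y(\cdot)\ge0$ and $\phi(\cdot)$ be deterministic, with $|y(\tau)-\tau|\le\kappa$ and $0\le\phi\le\kappa$. Let $\phi$ be periodic with mean $\bar\phi$. Suppose that, for every $\ell$ and $y=y(\tau_\ell)$, the event $E_y$ implies*
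$$x_\ell-\tau_\ell\le\sigma(y)-y+\phi(\tau_\ell).$$
*Then the age is at most $\Delta_j^k+\lambda_s\bar\phi+o(1)$.*

**Proof:** Condition on $\tau_\ell=\tau$. The event $E_{y(\tau)}$ contributes at most $\mathbb E[\mathcal X_{(k:n_j)}]+\phi(\tau)$ to the mean of $x_\ell-\tau$.

For $q\ge1$, say that trial $q$ succeeds if $(\tau+2qt_*,\tau+2qt_*+1]$ contains an update and $E_{y(\tau')}$ holds for the first such update time $\tau'$. The trials and $E_{y(\tau)}$ depend on disjoint time intervals, so they are independent. Each trial succeeds with probability bounded away from zero, and success of trial $q$ gives $x_\ell-\tau\le2(q+1)t_*$. Hence $E_{y(\tau)}^c$ contributes $O(k^{-2})\cdot O(k)=o(1)$. The result follows from (4). ∎

All entropies below are computed for a fixed schedule. Let $L=N_0(T)$ and $\mathcal F_\ell=(K_1,\dots,K_\ell)$. Let $Y_i(z)$ list the messages from neighbor $i$ up to time $z$, and let $Y_j(z)$ list the keys that the source has given to $j$ by time $z$. Write $Y(z)$ for the collection of all these lists, and $Y_S(z)$ for those indexed by $S$.

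The next lemma extends the single-secret bound of [6], [7] to a stream. As in [7, Thm. 1], we discard the largest contributions. To account for mixing across versions, we use total correlation [12] as a potential.

**Lemma 4.** *For a policy with independent keys, there are numbers $R_\ell\ge0$ with $\sum_{\ell\le L}R_\ell\le R(T)$ such that, for all $0\le z_1\le\dots\le z_L\le T$,*
$$\#\{\ell\le L:\ell\text{ is decodable at }z_\ell\}\le\frac1k\sum_{\ell\le L}R_\ell\,g_\ell(z_\ell).$$

**Proof:** Put
$$r_{\ell,i}(z)=I(Y_i(z);K_\ell\mid\mathcal F_{\ell-1}),\qquad R_\ell=\sum_{i\ne j}r_{\ell,i}(T).$$
By the chain rule, $\sum_\ell R_\ell=\sum_{i\ne j}H(Y_i(T))\le R(T)$. The quantity $r_{\ell,i}(z)$ is nondecreasing in $z$. It is zero for a neighbor not heard in $(\tau_\ell,z]$.

For $z\le T$, define
$$C_\ell(z)=\sum_iH(Y_i(z)\mid\mathcal F_{\ell-1})-H(Y(z)\mid\mathcal F_{\ell-1}),$$
where $i$ runs over $j$ and its neighbors. This is the conditional relative entropy between the joint law of the lists and the product of their marginals. It is nonnegative, and it is nondecreasing in $z$ by data processing. Also $C_{L+1}(z)=0$, and
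$$C_\ell(z)-C_{\ell+1}(z)=\sum_ir_{\ell,i}(z)-I(Y(z);K_\ell\mid\mathcal F_{\ell-1}). \tag{7}$$

Let $S$ consist of $j$ and the $k-1$ neighbors with the largest $r_{\ell,i}(z)$. By secrecy and the independence assumptions, the keys $K_{v,i}$ with $v\ge\ell$ and $i\in S$, together with $W_\ell$ and $\mathcal F_{\ell-1}$, are mutually independent. Consequently,
$$H(Y_S(z)\mid\mathcal F_{\ell-1},W_\ell)=\sum_{i\in S}H(Y_i(z)\mid\mathcal F_{\ell-1}),\qquad H(Y_S(z)\mid\mathcal F_\ell)=\sum_{i\in S}H(Y_i(z)\mid\mathcal F_\ell).$$
Let $\chi_\ell(z)$ indicate that $\ell$ is decodable at $z$. Since $W_\ell$ is a function of $K_\ell$,
$$
\begin{aligned}
I(Y(z);K_\ell\mid\mathcal F_{\ell-1})&\ge I(Y(z);W_\ell\mid\mathcal F_{\ell-1})+I(Y_S(z);K_\ell\mid\mathcal F_{\ell-1},W_\ell)\\
&\ge\chi_\ell(z)+\sum_{i\in S}r_{\ell,i}(z).
\end{aligned}
$$

If $g_\ell(z)=0$, then $\sum_{i\notin S}r_{\ell,i}(z)=0$. Otherwise this sum consists of the $g_\ell(z)$ smallest of $D(\tau_\ell,z)\ge k$ nonnegative numbers whose total is at most $R_\ell$. In both cases, (7) gives
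$$C_\ell(z)-C_{\ell+1}(z)\le R_\ell\,g_\ell(z)/k-\chi_\ell(z).$$
Set $z=z_\ell$ and use $C_{\ell+1}(z_\ell)\le C_{\ell+1}(z_{\ell+1})$, with $z_{L+1}=T$. Summing over $\ell$, the left side telescopes to $C_1(z_1)\ge0$. ∎

**Lemma 5.** *If $b>0$, $0=\xi_0\le\xi_1\le\dots\le\xi_r$ and $\infty=y_0\ge y_1\ge\dots\ge y_r\ge0$, then*
$$\sum_{p=1}^r(\xi_p-\xi_{p-1})\int_{y_p}^{y_{p-1}}(b-\xi_p-y)^+\,dy\le\frac{2b^3}{27}.$$

**Proof:** We use induction on $r$, the case $r=0$ being trivial. Scale so that $b=3$, which makes the claimed bound $2$. Let $u=3-\xi_1$. If $u\le0$, the sum is zero. Otherwise put $\nu=(u-y_1)^+\in[0,u]$.

The first term is $(3-u)\nu^2/2$. The sum $Q$ of the other terms satisfies two bounds:
$$Q\le\frac{2u^3}{27},\qquad Q\le\int_0^{y_1}\frac{((u-y)^+)^2}{4}\,dy=\frac{u^3-\nu^3}{12}.$$
The first is the induction hypothesis, after subtracting $\xi_1$ from each $\xi_p$ and increasing $y_1$ to $\infty$. The second uses $\xi_p-\xi_{p-1}\le s:=\xi_p-\xi_1$ and $s(u-s-y)^+\le((u-y)^+)^2/4$.

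If $\nu\le3/2$, then $27\nu^2\le4(9+3\nu+\nu^2)\le4(9+3u+u^2)$. Multiplying by $(3-u)/54$ gives $(3-u)\nu^2/2\le2-2u^3/27$, so the first bound suffices.

If $\nu>3/2$, use the second bound. The function $(3-u)\nu^2/2+(u^3-\nu^3)/12$ is convex in $u\in[\nu,3]$. At $u=\nu$ it equals $(3-\nu)\nu^2/2\le2$. At $u=3$ it equals $(27-\nu^3)/12<2$. ∎

**Proof of Theorem 1:** *Lower bound.* Take $b=3\theta/2$. For $s\ge0$, let
$$z_\ell(s)=\max\{x_v:v\le\ell,\ w_v>s\},\qquad\max\emptyset=0.$$
This is nondecreasing in $\ell$, and every $v$ with $w_v>s$ is decodable at $z_v(s)$. Integrating Lemma 4 over $s$ gives
$$\sum_vw_v\le\frac1k\sum_\ell R_\ell Q_\ell,\qquad Q_\ell:=\int_0^\infty g_\ell(z_\ell(s))\,ds. \tag{8}$$

Fix $\ell$. Since $g_\ell(z)=0$ for $z<\sigma_\ell$, only the values of $z_\ell(\cdot)$ that are at least $\sigma_\ell$ matter. If there are none, $Q_\ell=0$. Otherwise write them as $x_{v_1}<\dots<x_{v_r}$, where $w_{v_1}>\dots>w_{v_r}>0$. With $w_{v_{r+1}}:=0$, we have $z_\ell(s)=x_{v_p}$ exactly when $w_{v_{p+1}}\le s<w_{v_p}$.

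Set $\xi_p=x_{v_p}-\sigma_\ell$ and $y_p=(\ell-v_p)/\lambda_s$, with $\xi_0=0$ and $v_0=-\infty$. Apply Lemma 2(ii) with $(v,v')=(v_p,v_{p-1})$, and then Lemma 5 with $b+\delta$ in place of $b$:
$$
\begin{aligned}
Q_\ell&\le\Lambda\sum_p(\xi_p+\delta)(w_{v_p}-w_{v_{p+1}})=\Lambda\delta w_{v_1}+\Lambda\sum_p(\xi_p-\xi_{p-1})w_{v_p}\\
&\le\lambda_s\Lambda\Big(\frac{\delta(b+\delta)^2}{2}+\frac{2(b+\delta)^3}{27}\Big)=(1+o(1))\frac{\lambda_s\Lambda\theta^3}{4}.
\end{aligned}
$$
By (8), Lemma 2(i) applies with $\gamma=(1+o(1))\lambda_s\Lambda\theta^3/(4k)$. By (5), $\gamma m\lambda_e=(1+o(1))\lambda_s\theta/2$. The age is therefore at least $\Delta_j^k+(3/2-1/2-o(1))\lambda_s\theta$.

*Upper bound.* We use a special case of the communication-efficient sharing of [6]–[8]. Let $d=\lceil\Lambda\theta/2\rceil$ and $W=(W^{(1)},\dots,W^{(d)})\in\mathbb F^d$, where $\mathbb F$ is a finite field with distinct elements $\alpha_1,\dots,\alpha_n$. Draw independent uniform polynomials $Z_1,\dots,Z_d$ of degree less than $k$, and put
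$$f_1(x)=Z_1(x)+\sum_{q=1}^dW^{(q)}x^{k+q-1},\qquad f_p(x)=Z_p(x)+W^{(p)}x^k\quad(p\ge2).$$
The key of node $i$ is $(f_p(\alpha_i))_{p\le d}$. Any $k$ keys are uniform given $W$. Any $k+1$ keys determine $W^{(2)},\dots,W^{(d)}$, and then $W^{(1)}$. The *first symbols* $f_1(\alpha_i)$ have length $1/d$, and any $k+d$ of them determine $W$.

Let $t_h=t_*+2\kappa$ and $h=F(t_h)/(dm\lambda_e)$. Since $F(t_h)=k+O(\kappa)$, we have $h\sim\theta$. At each multiple $y$ of $h$, every node saves the first symbol of its current key. It holds this symbol until $y+t_h$ and sends it at the first activation of its edge to $j$ in that period. The traffic rate is $F(t_h)/(dh)=m\lambda_e$, so (1) holds.

On $E_y$, node $j$ has $k+d$ of these symbols by time $\sigma(y)+(d+\eta)/\Lambda\le y+t_h$. Thus Lemma 3 applies with $y(\tau)=h\lceil\tau/h\rceil$ and $\phi(\tau)=y(\tau)-\tau+(d+\eta)/\Lambda$. Finally, $\bar\phi=h/2+(d+\eta)/\Lambda\sim\theta$. ∎

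**Corollary 1.** *On an SHN with $k\to\infty$ and $k/n\to\beta\in[0,1)$,*
$$\Delta_j^{\rm ind}(m)=\rho(n-1)\sum_{i=n-k}^{n-1}\frac1i+(1+o(1))\,\rho\sqrt{\frac{2k}{m(1-\beta)}},$$
*and one policy attains this at all nodes. If $\beta=0$, this policy can be chosen so that every node stores at most $m$ units of its own keys and every message has length at most $m$. If $n/k^{3/2}\to\infty$, the optimal age is $\rho\big(k+(1+o(1))\sqrt{2k/m}\big)$.*

As in the memoryless scheme of [1], the storage count excludes the buffer in which a receiver collects its neighbors' messages.

**Proof:** The first term is $\Delta_j^k$ [1, Cor. 1], and it equals $\rho(k+O(k^2/n))$. Here $\Lambda=\lambda_e(1-k/(n-1))$, and the parameters $d,h,t_h$ are the same for all nodes.

If $\beta=0$, then $t_h\sim k/\lambda_e$, so we may instead take $h=t_h/(md-2)\sim\theta$. A node holds at most $t_h/h+1$ saved symbols and the first symbol of its current key. Their total length is at most $m$. It sends all saved symbols at each activation, and the age calculation is unchanged. ∎

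### B. Correlated Keys

We now allow every perfect sharing, with keys of any length.

**Theorem 2.** *Under (3),*
$$\Delta_j^{\rm cor}(m)=\Delta_j^k+\Big(\frac23+o(1)\Big)\lambda_s\theta.$$
*The upper bound is attained at node $j$ with keys of length $1+o(1)$, by a policy that knows the activation times in advance.*

In particular, the independence hypothesis cannot be removed from the lower bound of Theorem 1. The proof uses one lemma for each direction.

**Lemma 6.** *For any policy and integer $d\ge1$, let $M(d)$ count the versions $\ell$ that are decodable at some time $z\le T$ with $g_\ell(z)\le d$. Then, for every $p\in(0,1]$,*
$$M(d)\,\Pr(\mathrm{Bin}(k,p)\ge d)\le pR(T).$$

**Proof:** Fix a set $B$ of neighbors. Let $z_\ell\le\infty$ be the first time by which $k$ neighbors outside $B$ have been heard since $\tau_\ell$. This sequence is nondecreasing. Let $S_\ell$ consist of $j$ and the neighbors outside $B$ heard in the open interval $(\tau_\ell,z_\ell)$. Put $Z=(K_{\ell,S_\ell})_{\ell\le L}$. Since $|S_\ell|\le k$, the update $W_\ell$ is independent of $(Z,\mathcal F_{\ell-1})$.

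Consider a message sent by $i\notin B$ at a time $t\le T$ with $t<z_\ell$. If it uses a version $v\ge\ell$, then $\tau_v<t<z_v$, so $i\in S_v$. The message is therefore a function of $(Z,\mathcal F_{\ell-1})$, as are the keys of $j$. Hence, if $\ell$ is decodable at a time $z\le T$ with $z<z_\ell$, then
$$I(Y_B(T);K_\ell\mid Z,\mathcal F_{\ell-1})\ge H(W_\ell\mid Z,\mathcal F_{\ell-1})=1.$$
By the chain rule, the number of such versions is at most $H(Y_B(T))$.

Now put each neighbor in $B$ independently with probability $p$. The mean of $H(Y_B(T))$ is at most $pR(T)$. For a version counted by $M(d)$, between $k$ and $k-1+d$ neighbors are heard in $(\tau_\ell,z]$. If $B$ contains at least $d$ of them, then $z<z_\ell$. This has probability at least $\Pr(\mathrm{Bin}(k,p)\ge d)$. ∎

The next code lets one symbol from each sender serve $J$ versions. The idea of adding shares so that their noise cancels at the decoder also underlies cross subspace alignment [13]. Here the code must also respect a release time and a deadline for each version.

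**Lemma 7.** *Let $P$ be a finite set of nodes with assigned times $t_i$. Let $u_1\le\dots\le u_J$ and $z_1\le\dots\le z_J$, and suppose that at least $k+sd$ nodes have $t_i\in(u_s,z_s]$ for each $s$. Let $\mathbb F$ be a finite field with $|\mathbb F|>Jd\,2^{|P|}$. Then there are matrices $H_s\in\mathbb F^{d\times P}$ and randomized encodings $c^s:\mathbb F^d\to\mathbb F^P$ such that:*

1. *Column $i$ of $H_s$ is zero if $t_i>z_s$, and $c_i^s(W)=0$ if $t_i\le u_s$.*
2. *$H_sc^s(W)=W$, and $H_qc^s(W)=0$ for $q\ne s$.*
3. *The joint law of any $k$ coordinates of $c^s(W)$ does not depend on $W$.*

**Proof:** Choose the permitted matrix entries independently and uniformly, and list the rows in the order $H_1,\dots,H_J$. Suppose that $O\subseteq P$ contains at least $qd$ nodes with $t_i\le z_q$. A row of $H_q$, restricted to $O$, is uniform on a space of dimension at least $qd$, and fewer than $qd$ rows precede it. It lies in the span of their restrictions with probability at most $1/|\mathbb F|$. By a union bound, we can fix matrices for which this happens for no such row and set $O$.

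Fix $s$ and a set $S$ of at most $k$ nodes, and let $O=\{i\in P\setminus S:t_i>u_s\}$. For each $q\ge s$, this set contains at least $qd$ nodes with $t_i\le z_q$. On $O$, every row of $H_s,\dots,H_J$ therefore lies outside the span of the preceding rows. The equations in property 2 with $q<s$ are homogeneous. It follows that, for every $W$, the whole system has a solution supported on $O$.

Let $c^s(W)$ be uniform among all solutions that vanish where $t_i\le u_s$. Adding a solution supported on $O$ maps the solutions for $0$ bijectively to the solutions for $W$, without changing the coordinates in $S$. This proves property 3. ∎

**Proof of Theorem 2:** *Lower bound.* For $d=O(\sqrt k)$, take $p=(d+\eta)/k$ in Lemma 6. Chebyshev's inequality gives $\Pr(\mathrm{Bin}(k,p)<d)\le(d+\eta)/\eta^2=o(1)$. Uniformly in such $d$,
$$M(d)\le(1+o(1))(d+\eta)R(T)/k.$$

Take $b=\theta$. For $w_v>0$, put $\xi_v=x_v-\sigma_v$. Lemma 2(ii), with $\ell=v$ and $v'=-\infty$, gives
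$$g_v(x_v)\le\Lambda(\xi_v+\delta),\qquad w_v\le\lambda_s\int_{\xi_v}^\infty(b+\delta-t)^+\,dt.$$
Summing over $v$,
$$\sum_vw_v\le\lambda_s\int_0^{b+\delta}(b+\delta-t)\,M(\lceil\Lambda(t+\delta)\rceil)\,dt\le(1+o(1))\frac{\lambda_s\Lambda\theta^3}{6k}R(T).$$
By Lemma 2(i) and (5), the age is at least $\Delta_j^k+(1-1/3-o(1))\lambda_s\theta$.

*Upper bound.* Fix an integer $J$. Let $d=\lceil\Lambda\theta/J\rceil$ and $\mathcal W=\mathbb F^d$, with $|\mathbb F|>Jd\,2^n$. Every key contains an ordinary Shamir share of its update, and possibly one extra symbol.

Divide time into rounds of length $\theta(J+1)/2$. A round starting at $y=u_0$ consists of slots $(u_{s-1},u_s]$ of lengths $h_s=\theta(J-s+1)/J$, for $s=1,\dots,J$. If $E_y$ fails, nothing is sent for this round. Otherwise set
$$z_s=\sigma(y)+(u_s-y)+(sd+2\eta)/\Lambda,$$
and let $P$ be the set of neighbors heard in $(y,z_J]$. If $i$ is heard in $(y,\sigma(y)]$, let $t_i$ be its last activation in that interval. For the other $i\in P$, let $t_i$ be its first activation after $\sigma(y)$. By (6), $|P|=k+O(\sqrt k)$, and the number of $t_i$ in $(u_s,z_s]$ is
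$$D(u_s,\sigma(y))+D(y,z_s)-k\ge k+sd.$$

Apply Lemma 7. For each update $W$ generated in slot $s$, the source draws $c^s(W)$ with fresh randomness and appends $c_i^s(W)$ to the key of each $i\in P$. By property 3, the sharing remains perfect. Keys have length at most $1+1/d$.

Let $c^s$ denote the vector of the last update in slot $s$, or zero if the slot has no update. At time $t_i$, node $i$ sends the single symbol $\sum_sc_i^s$. It can compute this sum because, by property 1, only slots with $u_s<t_i$ contribute. Symbols for different rounds are concatenated. By properties 1 and 2, node $j$ recovers the last update of slot $s$ by time $z_s$, by applying $H_s$ to the received symbols.

The traffic rate is at most
$$\frac{k+O(\sqrt k)}{d}\cdot\frac{2}{\theta(J+1)}=(1+o(1))\frac{J}{J+1}\,m\lambda_e,$$
so (1) holds for large $k$. Lemma 3 applies with $y(\tau)$ the start of the round and $\phi(\tau)=u_s-\tau+(sd+2\eta)/\Lambda$ in slot $s$. Its mean is
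$$\bar\phi=\frac{2}{\theta(J+1)}\sum_{s=1}^Jh_s\Big(\frac{h_s}{2}+\frac{s\theta}{J}\Big)+O(\eta)=\Big(\frac23+\frac5{6J}\Big)\theta+O(\eta).$$
This holds for every fixed $J$. Letting $J$ grow sufficiently slowly with $k$ completes the proof. ∎

## IV. Comparison and Conclusion

Consider an SHN with $k\to\infty$ and $n/k^{3/2}\to\infty$. For the memoryless scheme, let $U$ be an update interarrival time and $\mu=\Pr(\mathcal X_{(k:n-1)}\le U)$. Since $\mathbb E[\min(\mathcal X_{(k:n-1)},U)]=(1-\mu)/\lambda_s$, the age in [1, Thm. 2] equals $1/\mu-1$. Also $\mu\le(1+\rho)^{-k}$, because at least $k$ activations must precede the next update. This gives the following comparison.

| Scheme | Mean message length | Age |
|---|---|---|
| Memory scheme [1] | $(n-1)\rho$ | $\rho\big(k+o(\sqrt k)\big)$ |
| Memoryless scheme [1] | $1$ | at least $(1+\rho)^k-1$ |
| Optimum with independent keys | at most $1$ | $\rho\big(k+(1+o(1))\sqrt{2k}\big)$ |
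| Optimum at a given node with correlated keys and known activation times | at most $1$ | $\rho\big(k+(\tfrac23+o(1))\sqrt{2k}\big)$ |

**Conclusion.** For perfectly shared updates without relaying, and under (3), a fixed message budget costs an additive term of order $\sqrt k$ in version age. We determined its constant both for independent keys and for arbitrary keys. The improvement with correlated keys uses future activation times and a large field. For policies that do not know future activations, Theorems 1 and 2 place the least excess age between $(2/3-o(1))\lambda_s\theta$ and $(1+o(1))\lambda_s\theta$. Whether correlated keys help such policies remains open.
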